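\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\hF}{\widehat F}
\newcommand{\hb}{\widehat\beta_{s_n}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sgn}{sgn}

\title{Elementary proofs of consistency and of a corrected asymptotic normality theorem for the smoothed HUM combination of biomarkers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Biomarkers for an ordered multi-category outcome can be combined by maximizing a sigmoid approximation of the empirical hyper-volume under the ROC manifold (HUM). Maiti et al.\ (2019) stated that the resulting coefficients are consistent and asymptotically normal. We prove their consistency theorem in its original setting (continuous markers, a compact parameter set and a unique population optimum) for every bandwidth tending to zero, and obtain almost sure convergence. The proof takes two paragraphs and rests on the strong law of large numbers and Slutsky's theorem. We show that their normality theorem is false as stated, even for the bandwidth they recommend. We then prove a corrected version, assuming local smoothness, H\"older continuous score distributions and a finite moment of some positive order. Under these conditions the normal limit holds exactly when the mean gradient of the smoothed criterion at the optimum is $o(n^{-1/2})$. Neither proof uses Vapnik--Chervonenkis classes, symmetrization or chaining.
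\end{abstract}

\section{Introduction}

A linear combination of several diagnostic tests often separates disease groups better than any single test. Its coefficients can be chosen to maximize the proportion of correctly ordered subjects. This proportion is a discontinuous U-statistic, so the large sample theory of its maximizer, and of smoothed versions, is usually drawn from the theory of U-processes.

With two categories the criterion is the area under the receiver operating characteristic (ROC) curve. Pepe, Cai and Longton \cite{pepe} maximized its empirical version, which is a case of the maximum rank correlation method of Han \cite{han}. Sherman \cite{sh93} found the limiting distribution of Han's estimator, and Ma and Huang \cite{ma} studied a sigmoid approximation of the area.

With more categories the criterion is the hyper-volume under the ROC manifold (HUM). Zhang and Li \cite{zl} treated its empirical maximizer for three categories. Maiti et al.\ \cite{maiti} introduced the sigmoid-smoothed (SSHUM) estimator for any number of categories. They stated two theorems about it, one on consistency and one on asymptotic normality.

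In this article we give elementary arguments for both questions. Consistency is proved at the full strength of \cite{maiti}. We regard the smoothed criterion as the probability of a correct ordering after a small noise has been added, and Slutsky's theorem then handles the sampling, the smoothing and the moving parameter in one step.

The normality theorem cannot be proved as stated, and we give two counterexamples. Our corrected version has stronger hypotheses: smoothness on a neighbourhood of the optimum, H\"older continuous score distributions, a finite moment of some positive order, and negligible smoothing bias. Its proof replaces the maximal inequality for degenerate U-processes by a second moment bound on a single finite grid.

Section 2 defines the estimator and states the theorems. Section 3 compares the proofs with earlier ones. Section 4 gives a class of examples and the counterexamples, and Section 5 concludes. The proofs are in the Appendix.

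\section{Methods}

\subsection{Hyper-volume Under ROC Manifold (HUM)}

Let $X_1,\dots,X_M$ be independent marker vectors in $\R^d$, one from each of $M$ ordered categories, with continuous distributions $F_1,\dots,F_M$. Write $X=(X_1,\dots,X_M)$ and $Z_j=X_{j+1}-X_j$. The coefficient vector $\beta=\beta(\theta)=(\theta^T,1)^T$ ranges over a set $B$, and $\nabla$ denotes differentiation in $\theta$. The HUM and the optimal coefficient are
\[
D(\beta)=\Pr\Big(\min_{j<M}\beta^TZ_j>0\Big),\qquad \beta_0=\beta(\theta_0)=\arg\max_{\beta\in B}D(\beta).
\]
As in \cite{maiti}, the definition of $\beta_0$ presupposes that the maximizer is unique. We take a continuous distribution to be one with a density, but use only the consequence that ties have probability zero:
\begin{equation}\label{ties}
\Pr(\beta^TZ_j=0)=0\qquad(\beta\in B,\ j<M).
\end{equation}
The proof of Lemma 1 in \cite{maiti} also relies on \eqref{ties}.

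\subsection{Smooth Approximation of Empirical HUM}

From category $j$ we observe the first $n_j$ terms of an i.i.d.\ sequence with law $F_j$. The $M$ sequences are independent, $n=\sum_jn_j$, and in all limits every $n_j\to\infty$. Let $\hF_j$ be the empirical distributions, and put
\[
P=F_1\otimes\dots\otimes F_M,\qquad P_n=\hF_1\otimes\dots\otimes\hF_M.
\]
We write $\mu f$ for $\int f\,d\mu$. Let $s(u)=1/(1+e^{-u})$ and $s_n(u)=s(u/\lambda_n)$, where $0<\lambda_n\to0$. With $z_j=x_{j+1}-x_j$, the smoothed criterion is
\[
D_{s_n}(\beta)=P_nh_n(\cdot\,;\beta),\qquad h_n(x;\beta)=\prod_{j<M}s_n(\beta^Tz_j).
\]
The SSHUM estimator $\hb=\beta(\widehat\theta_n)$ is any measurable maximizer of $D_{s_n}$ over $B$.

Let $\eps_1,\dots,\eps_{M-1}$ be i.i.d.\ with distribution function $s$, independent of everything else. For fixed $x$,
\begin{equation}\label{noise}
h_n(x;\beta)=\Pr\Big(\min_{j<M}(\beta^Tz_j-\lambda_n\eps_j)>0\Big).
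\end{equation}

\subsection{Consistency and Asymptotic Normality of SSHUM}

The conditions for consistency in \cite{maiti} are the following.
\begin{itemize}
\item[A1.] No proper linear subspace of $\R^d$ contains the support of $X_j$.
\item[A2.] Some component of $X_j$ has an everywhere positive conditional density given the others.
\item[A3.] $B$ is compact, and $\beta_0$ is interior to $B$ within the hyperplane $\beta_d=1$.
\end{itemize}

\begin{theorem}[Consistency]\label{cons}
In the setting above, (A1)--(A3) imply that $\hb\to\beta_0$ almost surely, and hence in probability.
\end{theorem}

The proof, in Appendix A1, needs only \eqref{ties}, the compactness of $B$ and the uniqueness of $\beta_0$.

For normality, put $\Psi_n=\nabla h_n(X;\beta_0)$. Three more conditions are imposed in \cite{maiti}.
\begin{itemize}
\item[A4.] $\bA_n=-E\nabla^2h_n(X;\beta_0)$ is finite and invertible.
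\item[A5.] Each $E(\Psi_n\mid X_m)$ has a finite covariance matrix.\footnote{This is the form used in the appendix of \cite{maiti}. The main text there has one more derivative on $\Psi_n$. Proposition \ref{counter} covers both forms.}
\item[A6.] $n/n_m\to\rho_m^2<\infty$ for each $m$.
\end{itemize}
Theorem 2 of \cite{maiti} asserts that under (A1)--(A6), $\sqrt n(\widehat\theta_n-\theta_0)$ has a centred normal limit. Its covariance is the sandwich formed from $\bA_n$ and $\bB_n=\sum_m\rho_m^2\Var E(\Psi_n\mid X_m)$. These matrices depend on $n$ through $\lambda_n$, so they have to be replaced by limits. Section 4 shows that the assertion fails even when the limits exist and are positive definite.

For the corrected statement, fix $r_0>0$ such that $\beta(\theta_0+t)\in B$ for $|t|\le r_0$. Define
\begin{gather*}
f_t(x)=h_n(x;\beta(\theta_0+t))-h_n(x;\beta_0),\qquad \tau_{mn}(y,t)=E\{f_t(X)\mid X_m=y\},\\
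\psi_{mn}(y)=\nabla\tau_{mn}(y,0),\qquad b_n=E\psi_{1n}(X_1).
\end{gather*}
We assume the following for each $m$.
\begin{itemize}
\item[A4$'$.] The function $\tau_{mn}(y,\cdot)$ is twice continuously differentiable on $|t|\le r_0$. For some $F_m$-integrable symmetric matrix function $H_m$,
\[
\omega_{mn}(y,r)=\sup_{|t|\le r}\|\nabla^2\tau_{mn}(y,t)+H_m(y)\|
\]
satisfies $E\omega_{mn}(X_m,r)\to0$ as $(n,r)\to(\infty,0)$. The matrix $\bA=EH_1(X_1)$ is invertible.
\item[A5$'$.] $\psi_{mn}$ converges in $L^2(F_m)$ to a function $\psi_m$.
\item[A7.] There are $\alpha\in(0,1]$ and $C<\infty$ such that $E|X_m|^\alpha<\infty$ and
\[
\Pr\big(|\beta(\theta)^TX_m-u|\le r\big)\le Cr^\alpha\qquad(|\theta-\theta_0|\le r_0,\ u\in\R,\ r>0).
\]
\end{itemize}
Put $\bB=\sum_m\rho_m^2\Var\psi_m(X_m)$. Whenever derivatives may be taken under the expectation, for example if the markers have finite second moments, we have $\bA=\lim\bA_n$, $\bB=\lim\bB_n$ and $b_n=E\Psi_n$. The covariance below is then the one intended in \cite{maiti}.

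\begin{theorem}[Asymptotic normality]\label{norm}
Assume (A1)--(A3), (A4$'$), (A5$'$), (A6) and (A7). Then
\begin{equation}\label{limit}
\sqrt n(\hb-\beta_0)\overset{D}{\longrightarrow}(W^T,0)^T,\qquad W\sim N(0,\bA^{-1}\bB\bA^{-1}),
\end{equation}
if and only if $\sqrt n\,b_n\to0$.
\end{theorem}

The proof is in Appendix A2. No lower bound on $\lambda_n$ is required.

\medskip\noindent
Remark: Condition (A7) holds if each $X_m$ has a bounded density and $E|X_m|^a<\infty$ for some $a\in(0,1]$. Indeed, since $\beta_d=1$, splitting according to whether $|X_m|\le T$ bounds the probability in (A7) by $C(rT^{d-1}+T^{-a})$. For $r\le1$, take $T=r^{-1/d}$ to obtain (A7) with $\alpha=a/d$.

\section{Existing Methods of Proof}

\subsection{Comparison with the Empirical Criterion}

The consistency argument in \cite{maiti}, modelled on \cite{ma}, passes through the unsmoothed empirical HUM. Its uniform convergence to $D$ is taken from \cite{zl,han}. Its uniform closeness to $D_{s_n}$ is a separate lemma, which needs a second uniform law for U-processes and a uniform bound on the probability of a near tie. Zhang, Jin, Shao and Ying \cite{zjsy} also deduce strong consistency of their smoothed rank estimator from a uniform law. This route has the advantage of reusing results on the unsmoothed problem, but most of the work lies in those results.

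Our proof uses neither the unsmoothed empirical criterion nor any limit theorem for U-statistics. Its ingredients are classical. Almost sure weak convergence of empirical distributions is treated in general by Varadarajan \cite{var}, and the use of weak convergence to obtain uniformity goes back at least to Ranga Rao \cite{rao}. Writing a smoothed rank criterion as an average over auxiliary noise is the basis of induced smoothing \cite{bw,zjsy}, where the noise is added to the parameter.

\subsection{Maximal Inequalities for Degenerate U-processes}

The normality argument in \cite{maiti} expands the score as though its kernel did not depend on $n$. It takes $E\Psi_n=0$ for granted and does not bound the Taylor remainder.

The established rigorous method is Sherman's \cite{sh93}. It applies Hoeffding's decomposition \cite{hoef}, expands the linear part and completes the square. The hard step is to show that the degenerate part is $o_p(1/n)$ uniformly near the optimum. The maximal inequalities that do this \cite{sh94} combine symmetrization, Bonami's moment inequality and chaining, and they need covering number bounds for the kernels. The smoothed estimator of \cite{zjsy} is analysed by quoting Sherman's expansion. Fan, Han, Li and Zhou \cite{fan} develop a maximal inequality over Vapnik--Chervonenkis classes for increasing dimensions.

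We keep Sherman's outline and replace its hard step. We bracket the kernels on one deterministic grid and apply Nemirovski's inequality to one sample at a time. The short proof of that inequality is included, following D\"umbgen et al.\ \cite{nem}. The resulting bound loses a factor $\log n$, but it can be used twice. The first use confines the estimator to a ball of radius $n^{-1/4}$. On that ball the kernels vary so little that the logarithm is absorbed. The cost of this shortcut is (A7), which Sherman's method does not require.

\section{Examples and Counterexamples}

Write $X_j=(U_j^T,V_j)^T$, where $V_j$ is the last component. The following class includes all nonsingular normal distributions.

\begin{proposition}\label{smooth}
Assume (A1)--(A3), (A6), and that $\nabla^2D(\beta_0)$ is invertible. Suppose that for each $j$ we have $E|X_j|^2<\infty$, and that $V_j$ given $U_j=u$ has a density $p_j(v\mid u)$, three times continuously differentiable in $v$, with
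\[
\sup_u\int|\partial_v^kp_j(v\mid u)|\,dv<\infty\qquad(k=1,2,3).
\]
Then (A4$'$), (A5$'$) and (A7) hold, $\bA=-\nabla^2D(\beta_0)$ and $b_n=O(\lambda_n^2)$. Hence \eqref{limit} holds whenever $n\lambda_n^4\to0$, and in particular for $\lambda_n=n^{-1/2}$.
\end{proposition}

In both scenarios below, $M=d=2$ and $n_1=n_2$. The standard normal density and distribution function are $\phi$ and $\Phi$.

\medskip\noindent
{\bf Scenario 1 (smoothing bias):} Let $X_1\sim N(0,I/2)$, $X_2\sim N((1,1)^T,I/2)$ and $\theta\in[0,2]$. By \eqref{noise},
\[
ED_{s_n}(\beta(\theta))=E\,\Phi\Big(\frac{1+\theta-\lambda_n\eps_1}{\sqrt{1+\theta^2}}\Big),
\]
and $D$ is the same expression with $\lambda_n=0$. Thus $\theta_0=1$, $\bA=2^{-3/2}\phi(\sqrt2)$, and
\[
b_n=2^{-3/2}E\Big\{\lambda_n\eps_1\,\phi\Big(\frac{2-\lambda_n\eps_1}{\sqrt2}\Big)\Big\}\sim\bA\lambda_n^2E\eps_1^2 .
\]
Conditions (A1)--(A6) hold for large $n$. Yet by Proposition \ref{smooth} and Theorem \ref{norm}, \eqref{limit} holds only if $n\lambda_n^4\to0$.

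\medskip\noindent
{\bf Scenario 2 (a cusp):} Let $U_1,V_1,N$ be standard normal and $V_2$ standard Cauchy, all independent. Put $U_2=\sigma(V_2)N$, where $\sigma(v)=1+\max(v,0)^4$. Let $\theta\in[-r_0,r_0]$, and take $\lambda_n=n^{-1/2}$ as recommended in \cite{maiti}.

\begin{proposition}\label{counter}
In Scenario 2 with $r_0$ small enough, $\theta_0=0$ is the unique maximizer, (A1)--(A7) hold for large $n$, $E\Psi_n=0$, and $\bA_n$ and $\bB_n$ have finite positive limits. Nevertheless $\sqrt n\,\widehat\theta_n\to0$ in probability.
\end{proposition}

A bandwidth condition alone therefore cannot repair the original statement. Here $D$ has a cusp at $\beta_0$, which the derivatives inside the expectation in (A4) do not detect.

\section{Discussion}

The consistency theorem of \cite{maiti} follows from weak convergence alone. The same proof works with any continuous distribution function in place of $s$, so it covers the normal smoothing also proposed in \cite{maiti}. It also allows data-dependent bandwidths that tend to zero almost surely.

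Theorem \ref{norm} is a correction of the original normality theorem and assumes more. Its bias condition is necessary under the other hypotheses, and Scenario 2 shows that (A4) and (A5) must be strengthened in some way. We do not claim that (A4$'$) and (A5$'$) are the weakest possible replacements, or that (A7) is necessary.

\section*{Appendix}

\subsection*{A1: Proof of Theorem \ref{cons}}

By the strong law of large numbers, with probability one the distribution function of each $\hF_j$ converges to that of $F_j$ at every point with rational coordinates. Fix such an outcome. Then $\hF_j\to F_j$ weakly for each $j$, so $P_n\to P$ weakly. Draw $X^*$ from $P_n$, independently of the $\eps_j$, and put $Z_j^*=X_{j+1}^*-X_j^*$. If $\beta_n\to\beta\in B$ along any subsequence, Slutsky's theorem and the continuity of the minimum give
\[
\min_{j<M}(\beta_n^TZ_j^*-\lambda_n\eps_j)\overset{D}{\longrightarrow}\min_{j<M}\beta^TZ_j .
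\]
By \eqref{noise}, the left side is positive with probability $D_{s_n}(\beta_n)$. By \eqref{ties}, the right side has no atom at zero. Hence $D_{s_n}(\beta_n)\to D(\beta)$.

Now let $\beta^*$ be a limit point of $\hb$. Along a subsequence converging to it,
\[
D(\beta^*)=\lim D_{s_n}(\hb)\ge\lim D_{s_n}(\beta_0)=D(\beta_0),
\]
so $\beta^*=\beta_0$. Since $B$ is compact, $\hb\to\beta_0$. \qed

\subsection*{A2: Proof of Theorem \ref{norm}}

The letters $c$ and $C$ denote positive constants that do not depend on $n$. For $S\subset\{1,\dots,M\}$, let $\Delta_S$ be the product measure whose $m$th factor is $\hF_m-F_m$ if $m\in S$ and $F_m$ otherwise. Expanding the product $P_n$ gives Hoeffding's decomposition
\[
P_n=L_n+R_n,\qquad L_n=\sum_{|S|\le1}\Delta_S,\qquad R_n=\sum_{|S|\ge2}\Delta_S .
\]
We need the following bound, which is proved after the theorem.

\begin{lemma}\label{rem}
Under (A6) and (A7), for any deterministic $r_n\in(0,r_0]$,
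\[
\sup_{|t|\le r_n}|R_nf_t|=O_p\Big(r_n^{\alpha/4}\,\frac{\log n}{n}+\frac1{n^2}\Big).
\]
\end{lemma}

\noindent{\bf Step 1: the linear part.} Taylor's theorem gives
\begin{equation}\label{taylor}
\big|\tau_{mn}(y,t)-t^T\psi_{mn}(y)+\tfrac12t^TH_m(y)t\big|\le|t|^2\omega_{mn}(y,|t|).
\end{equation}
Take $m=1$, integrate against $F_1$ and let $n\to\infty$. By \eqref{ties}, (A4$'$) and (A5$'$),
\[
D(\beta(\theta_0+t))-D(\beta_0)=t^T\lim_nb_n-\tfrac12t^T\bA t+o(|t|^2).
\]
The left side is at most zero. Hence $b_n\to0$, and the invertible matrix $\bA$ is positive definite.

Put $G_n=b_n+\sum_m(\hF_m-F_m)\psi_{mn}$. Replacing $\psi_{mn}$ by $\psi_m$ in the sum makes an error of mean square $o(1/n)$, by (A5$'$) and (A6). The central limit theorem therefore gives
\begin{equation}\label{clt}
\sqrt n(G_n-b_n)\overset{D}{\longrightarrow}N(0,\bB).
\end{equation}
Next, $L_nf_t=F_1\tau_{1n}(\cdot,t)+\sum_m(\hF_m-F_m)\tau_{mn}(\cdot,t)$. For any deterministic $r_n\to0$, \eqref{taylor} yields
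\begin{equation}\label{quad}
\big|L_nf_t-t^TG_n+\tfrac12t^T\bA t\big|\le\eta_n|t|^2\qquad(|t|\le r_n),
\end{equation}
where
\[
\eta_n=\sum_m\big\{\|(\hF_m-F_m)H_m\|+(\hF_m+2F_m)\,\omega_{mn}(\cdot,r_n)\big\}.
\]
By the law of large numbers, (A4$'$) and Markov's inequality, $\eta_n=o_p(1)$.

\medskip\noindent{\bf Step 2: completing the square.} Let $\hat t=\widehat\theta_n-\theta_0$ and $t^*=\bA^{-1}G_n$. Both are $o_p(1)$, by Theorem \ref{cons} and Step 1. Take any deterministic $r_n\to0$ such that $|\hat t|,|t^*|\le r_n$ with probability tending to one. On that event $P_nf_{\hat t}\ge P_nf_{t^*}$, so \eqref{quad} gives
\[
\tfrac12(\hat t-t^*)^T\bA(\hat t-t^*)\le\eta_n(|\hat t|^2+|t^*|^2)+2\sup_{|t|\le r_n}|R_nf_t|.
\]
With $u_n=\min(|\hat t|,|t^*|)$, we have $|\hat t|^2+|t^*|^2\le3u_n^2+2|\hat t-t^*|^2$.

Suppose now that either \eqref{limit} holds or $\sqrt n\,b_n\to0$. In the first case $\hat t=O_p(n^{-1/2})$, and in the second $t^*=O_p(n^{-1/2})$ by \eqref{clt}. So $u_n=O_p(n^{-1/2})$ in both cases. Absorbing $2\eta_n|\hat t-t^*|^2$ into the left side and applying Lemma \ref{rem}, we get
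\begin{equation}\label{twice}
|\hat t-t^*|^2=o_p(1/n)+O_p\big(r_n^{\alpha/4}n^{-1}\log n\big).
\end{equation}
In particular $\hat t$ and $t^*$ are both $O_p(\sqrt{\log n/n})$. Hence $r_n=n^{-1/4}$ is an admissible choice, and with it \eqref{twice} becomes $|\hat t-t^*|^2=o_p(1/n)$. That is,
\[
\sqrt n\,\hat t=\bA^{-1}\sqrt n(G_n-b_n)+\bA^{-1}\sqrt n\,b_n+o_p(1).
\]
If $\sqrt n\,b_n\to0$, then \eqref{limit} follows from \eqref{clt}. Conversely, if \eqref{limit} holds, the deterministic vectors $\bA^{-1}\sqrt n\,b_n$ are bounded by tightness. For any limit point $v$, the vector $W+v$ has the law of $W$, so $v=0$. \qed

\subsection*{Proof of Lemma \ref{rem}}

\noindent{\bf Step 1: finitely many kernels.} Let $g:(\R^d)^M\to\R^K$ be bounded and measurable, and put $\kappa=30(1+\log K)$. We claim that
\begin{equation}\label{finite}
E\|\Delta_Sg\|_\infty^2\le\Big(\prod_{m\in S}\frac{\kappa}{n_m}\Big)P\|g\|_\infty^2 .
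\end{equation}
Let $p=2+\log K$ and $\varphi(u)=\|u\|_p^2$, so that $\|u\|_\infty^2\le\varphi(u)\le e^2\|u\|_\infty^2$. The function $\varphi$ is continuously differentiable. At $u\ne0$ its second derivative in the direction $v$ is
\[
2(p-1)\|u\|_p^{2-p}\sum_k|u_k|^{p-2}v_k^2-2(p-2)\|u\|_p^{2-2p}\Big(\sum_k|u_k|^{p-2}u_kv_k\Big)^2,
\]
which is at most $2(p-1)\varphi(v)$ by H\"older's inequality. Hence
\[
\varphi(u+v)\le\varphi(u)+\varphi'(u)v+(p-1)\varphi(v).
\]
When independent centred vectors are added one at a time, the linear term has mean zero. For bounded $\xi:\R^d\to\R^K$ we thus obtain Nemirovski's inequality,
\[
E\|(\hF_m-F_m)\xi\|_\infty^2\le\frac{p-1}{n_m}F_m\varphi(\xi-F_m\xi)\le\frac{4e^2(p-1)}{n_m}F_m\|\xi\|_\infty^2\le\frac{\kappa}{n_m}F_m\|\xi\|_\infty^2 .
\]
Treat the factors of $\Delta_S$ in turn, each time conditioning on the other samples. Use the last display for $m\in S$, and Jensen's inequality $\|F_m\xi\|_\infty^2\le F_m\|\xi\|_\infty^2$ for $m\notin S$. This proves \eqref{finite}.

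\medskip\noindent{\bf Step 2: oscillation on a small set.} Let $Q\subset\{|t|\le r_0\}$ be compact, with diameter at most $\delta$. Put $f_Q^+=\max_{t\in Q}f_t$, $f_Q^-=\min_{t\in Q}f_t$ and $w_Q=f_Q^+-f_Q^-$, so that $0\le w_Q\le1$. Fix $\beta=\beta(\theta_0+t)$ for one $t\in Q$. The event in \eqref{noise} can change as $t$ ranges over $Q$ only if $|\beta^Tz_j-\lambda_n\eps_j|\le\delta|z_j|$ for some $j$. Splitting according to whether $|z_j|\le\delta^{-1/2}$ gives
\[
w_Q(x)\le\sum_{j<M}\Big\{\Pr\big(|\beta^Tz_j-\lambda_n\eps_j|\le\delta^{1/2}\big)+\delta^{\alpha/2}|z_j|^\alpha\Big\}.
\]
For any $m$, at least one of the indices $j,j+1$ differs from $m$. Apply (A7) to that variable, conditionally on all the others and on $\eps_j$. We obtain
\begin{equation}\label{osc}
E\{w_Q(X)\mid X_m=y\}\le C\delta^{\alpha/2}(1+|y|^\alpha),\qquad Pw_Q\le C\delta^{\alpha/2},
\end{equation}
with $C$ independent of $Q$, $\delta$ and $\lambda_n$.

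\medskip\noindent{\bf Step 3: one grid.} Use a cubic grid to write the ball $Q_0=\{|t|\le r_n\}$ as a union of at most $n^C$ compact cells $Q$ of diameter at most $n^{-4/\alpha}$. Let $g$ be the vector of all the functions $f_Q^\pm$. Since $f_0=0$, we have $\|g\|_\infty\le w_{Q_0}\le1$. Thus $P\|g\|_\infty^2\le Cr_n^{\alpha/2}$ by \eqref{osc}. Every term of $R_n$ has $|S|\ge2$, so \eqref{finite} and (A6) give
\[
\|R_ng\|_\infty=O_p\big(r_n^{\alpha/4}n^{-1}\log n\big).
\]
Write $L_n=\sum_mP^{(m)}-(M-1)P$, where $P^{(m)}$ is $P$ with $F_m$ replaced by $\hF_m$. By \eqref{osc}, for all cells $Q$ and all $t\in Q$ simultaneously,
\[
|L_n(f_Q^\pm-f_t)|\le e_n:=Cn^{-2}\sum_m\int(1+|y|^\alpha)\,d\hF_m(y)=O_p(n^{-2}).
\]
Finally, $P_nf_Q^-\le P_nf_t\le P_nf_Q^+$. Subtracting $L_nf_t$ gives
\[
R_nf_Q^--e_n\le R_nf_t\le R_nf_Q^++e_n .
\]
Hence $\sup_{|t|\le r_n}|R_nf_t|\le\|R_ng\|_\infty+e_n$. \qed

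\subsection*{A3: Proof of Proposition \ref{smooth}}

The densities $p_j$ are uniformly bounded, because $\sup_vp_j\le\int|\partial_vp_j|\,dv$. This gives (A7) with $\alpha=1$.

For real $\lambda$, put $a_j=\theta^TU_j-\lambda\sum_{l<j}\eps_l$. At $\lambda=\lambda_n$, the event in \eqref{noise} says that $V_j+a_j$ increases with $j$. Given $V_m$, all the $U_j$ and all the $\eps_j$, its probability is
\[
q=\int I(v_1<\dots<v_M)\prod_{j\ne m}p_j(v_j-a_j+a_m\mid U_j)\,dv_j,\qquad v_m=V_m .
\]
By hypothesis, $a\mapsto p_j(\cdot-a\mid u)$ is three times continuously differentiable as a map into $L^1(\R)$, with derivatives bounded uniformly in $a$ and $u$. So $q$ has bounded continuous derivatives up to order three in $(a_1,\dots,a_M)$. With $T=\sum_j|U_j|$, it follows that
\[
\|\nabla^2q\|\le CT^2,\qquad|\partial_\lambda^k\nabla q|\le CT\Big(\sum_l|\eps_l|\Big)^k\quad(k=0,1,2).
\]
Dominated convergence gives (A4$'$) and (A5$'$), with $H_m=-E(\nabla^2q\mid X_m)$ and $\psi_m=E(\nabla q\mid X_m)$ evaluated at $(\theta,\lambda)=(\theta_0,0)$. In particular $\bA=-\nabla^2D(\beta_0)$.

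The function $b(\lambda)=E\nabla q|_{\theta=\theta_0}$ has a bounded second derivative. It is even, since the $\eps_l$ are symmetric, and $b(0)=\nabla D(\beta_0)=0$. Therefore $b_n=b(\lambda_n)=O(\lambda_n^2)$. \qed

\subsection*{A4: Proof of Proposition \ref{counter}}

Both marker vectors have positive bounded densities and a finite moment of order $1/5$. Thus (A1) and (A2) hold, and (A7) follows from the Remark. Put $U=U_2-U_1$, $V=V_2-V_1$ and $T=\{1+\sigma(V_2)^2\}^{1/2}$. Given $V_1$ and $V_2$, the variable $U$ is $N(0,T^2)$. Hence for $0<|\theta|\le1$,
\[
D(\beta(0))-D(\beta(\theta))=E\Big\{\sgn(V)\,\Phi\Big(-\frac{|V|}{|\theta|T}\Big)\Big\}.
\]
The event $\{-1\le V_1\le0,\ V_2\ge|\theta|^{-1/3}\}$ has probability at least $c|\theta|^{1/3}$. On it $0<V\le2V_2\le2|\theta|T$, so the integrand is at least $\Phi(-2)$. Given $V_2$, the density of $V$ on $(-\infty,0)$ is at most $\phi(\max(V_2,0))$. The negative contribution is therefore at most $C|\theta|E\{T\phi(\max(V_2,0))\}=O(|\theta|)$ in absolute value. For small $r_0$ we conclude that
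\begin{equation}\label{cusp}
D(\beta(0))-D(\beta(\theta))\ge c|\theta|^{1/3}\qquad(|\theta|\le r_0).
\end{equation}
So $\theta_0=0$ is the unique maximizer and (A3) holds.

At $\theta=0$ we have $\Psi_n=Us_n'(V)$ and $\nabla^2h_n=U^2s_n''(V)$. Both have moments of all orders, because $s_n'$ and $s_n''$ decay exponentially and $|U|\le|U_1|+|N|\{1+(|V|+|V_1|)^4\}$. This gives both forms of (A5).

Let $\gamma$ be the Cauchy density and $k_n(v)=E\phi(v-\lambda_n\eps_1)$. Since $Ee^{|\eps_1|/2}<\infty$, we have $|k_n(v)|+|k_n'(v)|\le Ce^{-|v|/2}$. Dominated convergence gives
\begin{align*}
\bA_n&=-E\{T^2k_n'(V_2)\}\longrightarrow E\{T^2V_2\phi(V_2)\},\\
E(\Psi_n\mid X_1)&=-U_1E\{\gamma(V_1+\lambda_n\eps_1)\mid V_1\}\longrightarrow-U_1\gamma(V_1)\quad\text{in }L^2,\\
E(\Psi_n\mid X_2)&=U_2k_n(V_2)\longrightarrow U_2\phi(V_2)\quad\text{in }L^2 .
\end{align*}
The first limit is positive, because $V_2$ is symmetric, $T^2=2$ for $V_2<0$ and $T^2>2$ for $V_2>0$. The other two lines show that $E\Psi_n=0$ and that $\bB_n$ has a finite positive limit. Under the other form of (A5), the term for $m=2$ is $(1+U_2^2)k_n'(V_2)$, whose variance also stays away from zero.

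It remains to bound $\widehat\theta_n$. Repeat Step 3 of the proof of Lemma \ref{rem} with $r_n=r_0$ and with $P$ in place of $L_n$, so that the terms with $|S|=1$ join the remainder. This gives
\[
\sup_{|t|\le r_0}|(P_n-P)f_t|=O_p\big(\sqrt{\log n/n}\big).
\]
Also $\beta^TZ_1$ has density at most one, since $\beta^TX_1$ is normal with variance at least one. By \eqref{noise}, $|Ph_n(\cdot\,;\beta)-D(\beta)|\le\lambda_nE|\eps_1|$. Combining these bounds with \eqref{cusp},
\[
0\le P_nf_{\widehat\theta_n}\le-c|\widehat\theta_n|^{1/3}+O_p\big(\sqrt{\log n/n}\big).
\]
Hence $\widehat\theta_n=O_p\{(\log n/n)^{3/2}\}$, and $\sqrt n\,\widehat\theta_n\to0$ in probability. \qed

\end{document}
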